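\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}

\title{Exact Thermodynamic Cost of Efficient Decision-Making\\ by an Autonomous Physical Object}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how much entropy an autonomous physical object must produce in order to learn which of several slot machines pays best.
For objects obeying local detailed balance, we obtain the exact asymptotic minimum of every positively weighted sum of regret and entropy production, for any number of machines and any prior constraint on them under which the best machine is unique.
A single device, whose working part is a fluctuating volume-conserving body, attains this minimum in all environments at once.
For two machines, the least entropy production has a closed form.
The Lai--Robbins limit on regret can be approached, but not reached, with logarithmic entropy production.
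\end{abstract}

\maketitle

The energy consumed by a computation is set by the physics of the object that carries it out.
Landauer attached a minimal heat to the erasure of a bit~\cite{landauer}, and Bennett showed that a Brownian machine can compute with arbitrarily little heat per step if it is slow enough~\cite{bennett}.
A decision-maker is in a different position.
Its data arrive one trial at a time, and every trial of a poor option is a loss, so slowness has a price.
Physical decision-makers have been proposed in the hope of saving energy~\cite{kan}, which raises the question of how little energy such an object can use.
In this Letter, we answer this question, including the constant, for autonomous Markovian objects in contact with a heat bath.

Consider $M$ slot machines, one of which is played in each round.
Machine $k$ returns a reward $r$ from a fixed finite set with probability $P_{kr}>0$, independently of the past.
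We call the array $P$ the environment.
For coin machines, $r\in\{0,1\}$, we write $P_k=P_{k1}$.
In the multi-armed bandit problem (MBP)~\cite{robbins}, the player knows only that $P$ lies in a set $\Theta$.
We assume that every $P\in\Theta$ has a unique best machine, denoted by $a$, and that this machine is not the same throughout $\Theta$.
Otherwise $\Theta$ is arbitrary.
The ``regret'' after $T$ rounds is $R_T=\sum_k\Delta_kE(N_k)$, where $N_k$ counts the plays of machine $k$ and $\Delta_k$ is the shortfall of its mean reward from that of $a$.

When information processing is free, the optimal regret is well understood.
For unconstrained coin machines, Lai and Robbins~\cite{lr} showed that it is asymptotic to $c_{\rm LR}\ln T$, where
\begin{equation}
c_{\rm LR}=\sum_{k\ne a}\frac{\Delta_k}{{\rm kl}(P_k,P_a)}
\end{equation}
and kl is the relative entropy of two coins.
Graves and Lai~\cite{gl} expressed the constant for constrained problems as the value of an optimization problem.

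Kim, Aono, and Nameda~\cite{kan} proposed solving the MBP with the ``tug-of-war (TOW) dynamics''~\cite{kah} of a volume-conserving body, which moves by $+1$ after a reward and by $-\omega$ otherwise.
For two machines with a known sum $\gamma=P_A+P_B$, they derived the weight $\omega_0=\gamma/(2-\gamma)$ and argued that the regret stays bounded.
Rigorous conditions for bounded regret are given in Ref.~\cite{lm}.
TOW dynamics have since been adapted to atomic switches and chaotic lasers~\cite{atomic,laser}.
These studies measure efficiency in rewards, and they leave the heat undetermined.

In stochastic thermodynamics~\cite{seifert}, entropy production is known to limit the precision of currents~\cite{bs,gingrich}, their linear response to kinetic perturbations~\cite{pae,kwon}, and the accuracy of cellular sensing~\cite{lang,harvey}.
Recent inequalities also limit the errors of Markov processes that compute or classify~\cite{chen,hasegawa}.
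These are the closest earlier results that we know of, and they do not treat an object that chooses its own observations and pays for them.
The MBP also requires control of error probabilities as small as $1/T$ under finite changes of the environment, together with a device that is optimal without knowing the environment.

We model a ``device'' as a Markov chain $X_t$ on a countable set of states, started from a fixed state $o$.
It is autonomous: its rules do not depend on $t$, so any clock or counter must be part of the state.
In state $x$, it plays machine $k$ and reads the outcome with probability $\pi_k(x)$.
With the remaining probability $\pi_*(x)$, it plays a machine drawn from a distribution depending on $x$ and ignores the outcome.
It then makes one of countably many moves.
A move $\alpha$ leads from $\alpha^-$ to $\alpha^+$ and has a weight $W(\alpha)>0$.
It belongs to a ``channel'' $c(\alpha)$, which is either a pair $(k,r)$ or the blind channel $*$.
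Loops and parallel moves are allowed.
The weights of the moves from $x$ sum to $\pi_k(x)$ in each channel $(k,r)$ and to $\pi_*(x)$ in the blind channel.
Thus, with $P_*=1$, the move $\alpha$ has probability $P_{c(\alpha)}W(\alpha)$.

Every move is paired with a reverse move $\bar\alpha$ in the same channel; a loop may be its own reverse.
Local detailed balance identifies the heat released by $\alpha$, in units of the thermal energy, with $q(\alpha)=\ln[W(\alpha)/W(\bar\alpha)]$.
This is the usual accounting for a sensor driven by a signal that it cannot alter~\cite{hartich}.
If $p_t$ is the law of $X_t$, the entropy production is
\begin{equation}
\Sigma_T=E\Big[\sum_{t=1}^Tq(\alpha_t)-\ln p_T(X_T)\Big].
\end{equation}
The increment of the bracket in round $t$ is
\[
\varsigma_t=\ln\frac{p_{t-1}(\alpha_t^-)W(\alpha_t)}{p_t(\alpha_t^+)W(\bar\alpha_t)},
\]
and $E(e^{-\varsigma_t})\le1$.
Hence $\Sigma_T\in[0,\infty]$ is well defined and nondecreasing.
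We call a device ``consistent'' if, for every $P\in\Theta$, we have $R_T=O(T^\epsilon)$ for all $\epsilon>0$ and $\Sigma_T$ grows at most polynomially.

To state the result, let us first consider one terminal of a TOW body, pulled by a force $s\ge0$ and subject to thermal noise.
It steps by $\pm1$ with probabilities $[1\pm\tanh(s/2)]/2$, so that $n$ steps release the mean heat
\begin{equation}
\sigma=ns\tanh(s/2).\label{force}
\end{equation}
The moment generating function of one step is $1+\Lambda_s(u)=\cosh(u+s/2)/\cosh(s/2)$.
For $\rho,n>0$ and $\sigma\ge0$, determine $s$ by Eq.~(\ref{force}) and put
\begin{equation}
\Psi(\rho;n,\sigma)=n\max_u\big[u\tanh(s/2)-\rho\Lambda_s(u)\big].\label{psi}
\end{equation}
We also set $\Psi(\rho;0,\sigma)=0$.
This is the known rate function for the current through one edge~\cite{maes}.
It measures how unlikely the typical displacement becomes when steps occur $\rho$ times as often.
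In $\rho$, it is convex and nonnegative, and it vanishes at $\rho=1$.
If $n,\sigma>0$, it diverges as $\rho\to0$ and as $\rho\to\infty$.

We also need its dependence on $(n,\sigma)$.
With $y=\sinh(s/2)$, the maximizer in Eq.~(\ref{psi}) is
\begin{equation}
u=\arsinh(y/\rho)-s/2.\label{umax}
\end{equation}
Put $K_\rho(y)=\arsinh(y/\rho)+y\sqrt{\rho^2+y^2}$ and
\[
g(\rho)=\frac{(1-\rho)^2}{4\rho}.
\]
Differentiating Eqs.~(\ref{force}) and (\ref{psi}) in $s$ gives
\begin{align*}
\frac{\partial\Psi}{\partial\sigma}&=\frac{K_\rho(y)-K_1(y)}{2K_1(y)}\\
&=\frac1{K_1(y)}\int_0^y g\left(\sqrt{\frac{\rho^2+t^2}{1+t^2}}\right)dK_1(t).
\end{align*}
For $\rho\ne1$, the integrand is positive and decreases from $g(\rho)$, and therefore so does its average.
Thus $\Psi$ is concave and nondecreasing in $\sigma$.
Being nonnegative and homogeneous of degree one in $(n,\sigma)$, it is jointly concave, superadditive, and nondecreasing.
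It has the monotone limits
\begin{align}
\Psi&\uparrow\sigma g(\rho)&&(n\to\infty),\label{lim1}\\
\Psi&\uparrow n(\rho-1-\ln\rho)&&(\sigma\to\infty),\label{lim2}
\end{align}
the second because $u\to-\ln\rho$ in Eq.~(\ref{umax}).
In particular, $\Psi$ is continuous up to $n=0$.
For $n>0$ and $\rho\ne1$, the limit (\ref{lim2}) is not reached at any finite $\sigma$.
The bound $\Psi\le\sigma g$ is the parabolic bound of Ref.~\cite{gingrich}, and a similar use of concavity appears in Ref.~\cite{vo}.

Given $P\in\Theta$, we call nonnegative numbers $(n_k,\sigma_{kr})$ ``feasible'' if
\begin{equation}
\sum_{k,r}\Psi\Big(\frac{\lambda P'_{kr}}{P_{kr}};\,n_kP_{kr},\,\sigma_{kr}\Big)\ge1\label{feas}
\end{equation}
for all $\lambda>0$ and all $P'\in\Theta$ whose best machine is not $a$.
Here $n_k\ln T$ will be the number of readings of machine $k$, and $\sigma_{kr}\ln T$ the entropy produced in channel $(k,r)$.
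The factor $\lambda$ appears because the device is not told how much time has passed.
For a price $\beta>0$ per unit of entropy, define the convex program
\begin{equation}
V_\beta(P)=\inf_{\rm feasible}\Big[\sum_{k\ne a}\Delta_kn_k+\beta\Big(1+\sum_{k,r}\sigma_{kr}\Big)\Big].\label{V}
\end{equation}

Our main result is the following theorem.
{\it For every $\Theta$ as above and every $\beta>0$, each consistent device satisfies
\begin{equation}
\liminf_{T\to\infty}\frac{R_T+\beta\Sigma_T}{\ln T}\ge V_\beta(P)\label{main}
\end{equation}
for all $P\in\Theta$.
Moreover, there is one consistent device, depending only on $\Theta$ and $\beta$, for which this ratio converges to $V_\beta(P)$ for all $P\in\Theta$.}

The value $V_\beta(P)$ is finite.
Indeed, the vectors $(\lambda P'_{kr}/P_{kr})$ stay away from $(1,\dots,1)$, so any sufficiently large common value of all the variables is feasible.
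It is convenient to allow $n_k=\infty$, with $\Psi$ given by Eq.~(\ref{lim1}).
Such a feasible point can be approximated by finite ones as follows.
Multiply all variables by $1+\epsilon$ and add $\epsilon$ to each.
Then replace the infinite $n_k$ by a number $n\ge1$.
Any term of Eq.~(\ref{feas}) whose first argument lies outside a fixed compact subinterval of $(0,\infty)$ exceeds $1$ by itself.
On that interval, the convergence (\ref{lim1}) is uniform by Dini's theorem.
The point is therefore feasible for large $n$, and allowing $n_a=\infty$ does not change $V_\beta$.

We prove the lower bound first.
Fix a consistent device and $P\in\Theta$, and delete the unreachable states, which are the same in every environment.
For $S\ge2$, put $z=1-1/S$.
We stop the device at an independent time $\tau$ with $\Pr(\tau=t)=z^t/S$, $t\ge0$.
Define
\[
G(x)=\sum_{t\ge0}z^tp_t(x),\quad J(\alpha)=zG(\alpha^-)P_{c(\alpha)}W(\alpha).
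\]
Then $G/S$ is the law of $X_\tau$, and $J(\alpha)$ is the mean number of uses of $\alpha$ up to $\tau$.
These fluxes satisfy
\begin{equation}
\sum_{\alpha^+=x}J=G(x)-1_{x=o},\quad\sum_{\alpha^-=x}J=zG(x).\label{bal}
\end{equation}
Writing $\bar J(\alpha)=J(\bar\alpha)$, we define
\[
{\cal E}=\sum_\alpha J\ln(J/\bar J)=\sum_{\{\alpha,\bar\alpha\}}(J-\bar J)\ln(J/\bar J).
\]
We shall show that the entropy production exceeds ${\cal E}$ by about $\ln S$, and that ${\cal E}$ limits the evidence held in $X_\tau$.

Let $w(t|x)=z^tp_t(x)/G(x)$ be the law of $\tau$ given $X_\tau=x$.
Along every path,
\begin{align*}
\sum_{t\le\tau}\varsigma_t={}&\sum_{t\le\tau}\ln\frac{J(\alpha_t)}{J(\bar\alpha_t)}-\ln w(\tau|X_\tau)\\
&+\tau\ln z-\ln G(o).
\end{align*}
In both sums, the negative parts of the terms have finite total mean.
Since $E(\tau)\ln z\ge-1$, we obtain
\begin{equation}
E(\Sigma_\tau)\ge{\cal E}+H(\tau|X_\tau)-\ln G(o)-1,\label{split}
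\end{equation}
where $H$ denotes the Shannon entropy.
In particular, ${\cal E}$ is finite.

The term $H(\tau|X_\tau)$ is large because a device that dissipates little is a poor clock, as expected from the uncertainty relation~\cite{bs}.
To obtain the entropic version needed here, fix an angle $\theta$ and put
\[
\phi(x)=\sum_tw(t|x)e^{i\theta t},\qquad N=\sum_xG(x)|\phi(x)|^2.
\]
Write $\phi^\pm=\phi(\alpha^\pm)$ and $Z=N|\sin\theta|$.
The master equation gives
\[
G(x)\phi(x)=1_{x=o}+e^{i\theta}\sum_{\alpha^+=x}J\phi^-.
\]
Multiplying by $\overline{\phi(x)}$ and summing over $x$, we find
\begin{equation}
e^{i\theta}\sum_\alpha J\phi^-\overline{\phi^+}=N-\overline{\phi(o)}.\label{four}
\end{equation}
Let $\zeta={\rm Im}(\phi^-\overline{\phi^+})$ and $\xi=\phi^+-e^{i\theta}\phi^-$.
Since $|\phi|\le1$, Eqs.~(\ref{bal}) and (\ref{four}) imply
\[
\Big|\sum J\zeta\Big|\ge Z-1,\qquad\sum J|\xi|^2\le2.
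\]
Also $|\zeta|\le|\sin\theta||\phi^-|^2+|\xi|$, so $\sum J\zeta^2\le2Z+4$.
The function $\zeta$ changes sign when a move is reversed.
The Cauchy--Schwarz inequality and $\tanh(s/2)\le s/2$ therefore give
\[
\Big(\sum J\zeta\Big)^2\le\sum_{\{\alpha,\bar\alpha\}}\frac{(J-\bar J)^2}{J+\bar J}\;\sum J\zeta^2\le{\cal E}(Z+2).
\]
This forces $Z\le{\cal E}+4$, that is,
\[
E|\phi(X_\tau)|^2\le\min\Big\{1,\frac{{\cal E}+4}{S|\sin\theta|}\Big\}.
\]
By Parseval's identity, the average of the left side over $\theta$ is $E[w(\tau|X_\tau)]$.
Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, the average of the right side is at most $({\cal E}+4)(1+\ln S)/S$.
Jensen's inequality now yields
\begin{equation}
H(\tau|X_\tau)\ge\ln S-\ln\big[({\cal E}+4)(1+\ln S)\big].\label{clock}
\end{equation}

Next we bound the relative entropy $D$ of the law of $X_\tau$ under $P$ with respect to its law under another environment $P'$.
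For this calculation only, replace each blind move by parallel copies of the same weight, one in each channel $(a,r)$.
This changes neither ${\cal E}$ nor the law of the states in any environment.
The total flux in channel $(k,r)$ is then $\nu_kP_{kr}$, where for $k\ne a$ the number $\nu_k$ is at most the mean number of plays of $k$ up to $\tau$.
Let ${\cal E}_{kr}$ be the part of ${\cal E}$ carried by this channel.

Mark quantities computed under $P'$ by primes, fix $\lambda>0$, and put
\[
f=\ln\frac G{G'},\quad u=f(\alpha^+)-f(\alpha^-),\quad\rho=\frac{\lambda P'_{c(\alpha)}}{P_{c(\alpha)}}.
\]
Then $J\rho e^u=\lambda J'e^{f(\alpha^+)}$, whose sum is $\lambda(S-e^{f(o)})$ by Eq.~(\ref{bal}).
Moreover, $\sum J\rho=\lambda(S-1)$.
The first of these sums shows that the positive part of $u$ is summable against $J$.
We may therefore telescope along the path, which gives $\sum Ju=D-f(o)$.
Consequently,
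\begin{align*}
\sum_\alpha J\,[u-\rho(e^u-1)]&=D-f(o)+\lambda e^{f(o)}-\lambda\\
&\ge D-(\lambda-1-\ln\lambda).
\end{align*}
Loops contribute nothing to the left side.
A pair of opposite moves with $n=J+\bar J$ and $s=\ln(J/\bar J)\ge0$ contributes
\[
n[u\tanh(s/2)-\rho\Lambda_s(u)]\le\Psi\big(\rho;n,(J-\bar J)s\big).
\]
Superadditivity and monotonicity allow us to merge all the pairs in one channel.
We obtain
\begin{equation}
D\le\sum_{k,r}\Psi\Big(\frac{\lambda P'_{kr}}{P_{kr}};\nu_kP_{kr},{\cal E}_{kr}\Big)+\lambda-1-\ln\lambda.\label{evid}
\end{equation}
In other words, however complicated the device is, its evidence is bounded by that of one noisy terminal per channel.

Now take $S=T/(\ln T)^2$.
Then $\Pr(\tau>T)\le e^{-(\ln T)^2}$, and polynomial growth gives $E(R_\tau)\le R_T+o(1)$ and $E(\Sigma_\tau)\le\Sigma_T+o(1)$.
In each environment of $\Theta$, the probability of playing an inferior machine in round $\tau+1$ is $O(E(R_\tau)/S)\le T^{-1+o(1)}$.
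This choice depends on the past only through $X_\tau$.
If the best machine of $P'\in\Theta$ is not $a$, the data-processing inequality therefore gives
\begin{equation}
D\ge(1-o(1))\ln T.\label{need}
\end{equation}
Consistency at $P'$ also implies that a machine other than $a$ is played with positive probability in some round $t_0$.
The same holds under $P$, with some probability $\kappa>0$.
The Markov property at the visits to $o$ gives $E(R_\tau)\ge\kappa z^{t_0}G(o)\min_{k\ne a}\Delta_k$.
Hence $\ln G(o)=o(\ln T)$.

Consider any sequence of times along which $\Sigma_T/\ln T$ is bounded.
By Eq.~(\ref{split}), ${\cal E}/\ln T$ is bounded too.
Pass to a subsequence on which ${\cal E}_{kr}/\ln T\to\sigma_{kr}<\infty$ and $\nu_k/\ln T\to n_k\in[0,\infty]$.
Eqs.~(\ref{evid}) and (\ref{need}) show that $(n,\sigma)$ is feasible; when $n_k=\infty$, we use $\Psi\le\sigma g$.
By Eqs.~(\ref{split}) and (\ref{clock}), along this subsequence,
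\begin{equation}
\begin{split}
\liminf R_T/\ln T&\ge\textstyle\sum_{k\ne a}\Delta_kn_k,\\
\liminf\Sigma_T/\ln T&\ge1+\textstyle\sum_{k,r}\sigma_{kr}.
\end{split}\label{pair}
\end{equation}
This proves Eq.~(\ref{main}).

To attain the bound, let us consider a volume-conserving body with a reservoir and one terminal for each of the $C$ channels $c=(k,r)$.
We use it as a ``test'' of whether a given machine is the best.
Fix $P^0\in\Theta$, with best machine $a$, and a rational ``price'' $v>V_\beta(P^0)-\beta$.
Choose finite positive $(n,\sigma)$ and $\eta>0$ such that, at $P^0$, the left side of Eq.~(\ref{feas}) is always at least $1+2\eta$ and
\[
\sum_k\Delta_kn_k+\beta\sum_c\sigma_c<v.
\]
Define $s_c$, $b_c$, and $j_c$ by
\[
b_c=\tanh(s_c/2),\quad j_c=n_kP^0_cb_c,\quad\sigma_c=s_cj_c,
\]
and write $|n|=\sum_k n_k$ and $|j|=\sum_c j_c$.

In one step, the body plays machine $k$ with probability $n_k/|n|$.
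On the outcome $r$, the displacement $Y_{kr}$ changes by $\pm1$ with probabilities $(1\pm b_{kr})/2$, and the reservoir $Y_0$ changes oppositely.
At ``level'' $m$, the conserved volume is
\begin{equation}
Y_0+\sum_cY_c=\lceil m|j|\rceil.
\end{equation}
For coin machines and infinite forces, $Y_{k1}-\omega Y_{k0}$ is exactly the TOW estimate of Ref.~\cite{kan}.
The walk $Y=(Y_c)$ continues while it lies in the finite set
\[
\Omega=\{Y_0>0,\ -\delta m\le Y_c\le(j_c+\delta)m\ \mbox{for all }c\},
\]
where $\delta>0$ is small.
Thus the conservation law ends the test without a clock.
If the walk exits with $Y_0=0$, then $|Y_c-mj_c|\le2C\delta m$ for all $c$ when $m$ is large.
In this case every $Y_c$ is positive, and the test ``reports'' the estimate
\[
\hat P_{kr}=\frac{Y_{kr}/b_{kr}}{\sum_{r'}Y_{kr'}/b_{kr'}}.
\]

We can choose $\delta$, and an open neighborhood $U$ of $P^0$ on which $a$ is the unique best machine, so that the following hold for all large $m$.
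Distances between environments are in the maximum norm, and in (b)--(d) the walk starts at $Y=0$.

(a) From any starting point and in any environment, the mean number of steps is at most $m^2$.

(b) If the best machine of $P'\in\Theta$ is not $a$, the probability of a report under $P'$ is at most $e^{-m}/8$.

(c) In any environment $P$, the probability of a report with $|\hat P-P|>m^{-1/4}$ is at most $m^{-10}$.
If $P\in U$, so is the probability of no report.

(d) If $P\in U$, the mean regret plus $\beta\max_\Omega s\cdot Y$ is at most $vm$.

To verify these properties, note that $\sum_cY_c$ has drift at least $b_{\min}=\min_c b_c$ in every environment.
Wald's identity gives (a).
By Hoeffding's inequality, a walk from $0$ takes more than $m^2$ steps with probability at most $e^{-2m}$.

For (b), fix $1\le t\le m^2$ and put $\lambda=t/(m|n|)$.
Choose $\rho_0<1$ so small that $\Psi(\rho_0;n_kP_c^0,\sigma_c)\ge1+2\eta$ for all $c$.
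Let $u_c$ be the maximizer (\ref{umax}) for $\rho=\max\{\lambda P'_c/P^0_c,\rho_0\}$.
Then $|u_c|\le u_{\max}$, with $u_{\max}$ independent of $\lambda$, $P'$, and $\delta$.
Furthermore,
\[
\sum_c\big[u_cj_c-\lambda n_kP'_c\Lambda_{s_c}(u_c)\big]\ge1+2\eta.
\]
This is our assumption on Eq.~(\ref{feas}) if no ratio is below $\rho_0$.
If one is, its term alone is at least $1+2\eta$, because $\Lambda_{s_c}(u_c)>0$ there, and all terms are nonnegative.
The unstopped walk satisfies
\[
E'\big(e^{u\cdot Y(t)}\big)\le\exp\Big[m\lambda\sum_cn_kP'_c\Lambda_{s_c}(u_c)\Big].
\]
A report at step $t$ requires $u\cdot Y(t)\ge m(u\cdot j-\eta)$, provided that $2C^2u_{\max}\delta\le\eta$.
By Markov's inequality, its probability is at most $e^{-(1+\eta)m}$.
Summing over $t$ proves (b).

For (c), put $\mu_c=n_kP_cb_c/|n|$ and $|\mu|=\sum_c\mu_c$.
By Hoeffding's inequality, with probability at least $1-m^{-10}$, the unstopped walk obeys $|Y_c(t)-t\mu_c|\le m^{2/3}$ for all $c$ and all $t\le2m|j|/b_{\min}$.
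On this event, it exits within that time.
A report needs at least $m|j|$ steps, so it satisfies $\hat P=P+O(m^{-1/3})$, uniformly in $P$.
Up to the exit, we also have
\[
-m^{2/3}\le Y_c\le m|j|\mu_c/|\mu|+O(m^{2/3}).
\]
At $P=P^0$, we have $\mu_c=j_c/|n|$.
For $P$ near $P^0$, the walk can therefore exit only by emptying the reservoir, which proves (c).
Finally, Wald's identity bounds the mean regret by $(m|j|+1)\sum_k\Delta_kn_k/(|n||\mu|)$, and $s\cdot Y\le m\sum_c(\sigma_c+\delta s_c)$ on $\Omega$.
This gives (d) for small $\delta$ and $U$.

For each rational price, countably many of the neighborhoods $U$ cover the union of all of them.
We thus obtain tests $d=1,2,\dots$, with machines $a_d$, prices $v_d$, and neighborhoods $U_d$, such that
\begin{equation}
\inf\{v_d:P\in U_d\}\le V_\beta(P)-\beta\quad(P\in\Theta).\label{lib}
\end{equation}
We make test $d$ ``available'' at the levels $m\ge m_d$.
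Here $m_d$ exceeds both $d$ and a large absolute constant, and is so large that (a)--(d) hold at these levels.
We also require there that $\Omega$ has at most $e^{\sqrt m}/m$ points and exit steps, that $|s\cdot Y|\le m^2$ on $\Omega$, and that every step has weight at least $e^{-\sqrt m}$.

We now join the tests into one device.
It verifies its current estimate, as in Chernoff's sequential designs~\cite{chernoff}, and it holds its decision in rarely left states, as in the finite-memory rules of Cover and Hellman~\cite{cover}.
Its states are $o$ and the triples $(m,d,Y)$ with $m\ge m_d$ and $Y\in\Omega$.
An exit step with report $\hat P$ leads to $(m+1,d',0)$.
Here $d'$ is a cheapest test available at level $m+1$ such that $a_{d'}=a_d$ and $U_{d'}$ contains every environment within $m^{-1/4}$ of $\hat P$.
If there is no such test, or no report, the exit step leads to $o$.

The states $(m,d,0)$ are ``wells.''
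In a well, with probability $1-1/h_m$, where
\[
h_m=e^{m(m-1)/2},
\]
the device ``rests'': it plays $a_d$ blindly and stays.
Given that it does not rest, it selects each exit step leading into this well with probability $e^{-2\sqrt m}$, and otherwise takes an ordinary step.
If an exit step is selected, the device ``slips'': it plays the machine of that step, reverses the step if the outcome matches its channel, and stays otherwise.
The conditional probability of a slip is at most $e^{-\sqrt m}$.
At $o$, each incoming exit step from level $m$ is selected for a slip with probability $e^{-m^2}$; otherwise the device plays machine $1$ blindly and stays.
Every move now has a reverse in its own channel, so this is a device in our sense.

To analyze it, we divide the time spent outside $o$ into ``runs,'' each ending with an exit step or a slip.
A run at level $m$ is ``irregular'' if it is entered by a reversed exit step, and its ``rank'' is then $\ell=m+1$.
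Otherwise it starts in a well and is ``regular,'' with rank $\ell=m$.
A slip at level $m$ always starts a run of rank $m$.
Apart from rests, a run is the walk above, possibly cut short.
By (a), it lasts at most $m^2h_m$ rounds on average, and it ends in a slip with probability at most $m^2e^{-\sqrt m}\le m^{-10}$.

Fix the true environment $P\in\Theta$.
Let $v(m)$ be the least price of a test available at level $m$ whose neighborhood contains every environment within $2(m-1)^{-1/4}$ of $P$, with $v(m)=\infty$ if there is none.
By Eq.~(\ref{lib}), $v(m)$ decreases to a limit that is at most $V_\beta(P)-\beta$.
We call a run ``good'' if it is entered by an exit step, $P\in U_d$, and $v_d\le v(m)$.
All other runs are ``bad.''
By the choice of $d'$, a report within $m^{-1/4}$ of $P$ leads either to $o$ or to a good run, and it leads to a good run if $P\in U_d$ and $v(m+1)<\infty$.
Property (c) therefore has two consequences.
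First, a regular run is immediately followed by a bad one with probability at most $2m^{-10}$.
Second, from a well with $P\in U_d$ and $m$ large, the device climbs forever through good runs with probability at least $1-3\sum_{i\ge m}i^{-10}\ge1-m^{-8}$.

Such a well can be reached from $o$, by reversing an exit step on a negative coordinate axis and walking straight to $Y=0$.
Hence each round at $o$ has a fixed positive probability of being the last, and the number of rounds at $o$ has a finite mean.

To count the bad runs, we assign the potential $\Phi=\ell^2$ to a bad regular run and $\Phi=2\ell^2$ to an irregular run.
A good run at level $m$ has $\Phi=\sum_{i\ge m}4i^{-10}(i+1)^2\le1$, and a return to $o$ has $\Phi=0$.
After a good run, the mean of the next potential is at most $\Phi$.
After a bad regular run, it is at most $2$.
After an irregular run, it is at most $(1/2+m^{-10})\Phi$, because a report leads at best to a regular run of the same rank.
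Thus every bad run lowers the potential by at least $\Phi/4$ on average.
The mean potential created in one round at $o$ is at most $\sum_m2(m+1)^2e^{\sqrt m-m^2}<\infty$.
It follows that
\begin{equation}
E\sum_{\rm bad\ runs}m^2<\infty.\label{bad}
\end{equation}

The same argument bounds the time spent with a wrong machine $a_d\ne a$; note that $a_d$ does not change between visits to $o$.
We now take $\Phi=2^\ell h_\ell$ for regular runs and twice this value for irregular runs.
By (b), a regular run multiplies the mean potential by at most $2e^m\cdot e^{-m}/8+2m^{-10}<3/4$.
For an irregular run, the factor is again at most $1/2+m^{-10}$.
The mean duration of a run is at most $\Phi$, and $\sum_m2^{m+2}h_{m+1}e^{\sqrt m-m^2}<\infty$.
The total regret incurred while resting is therefore finite.

It remains to account for the heat and the other rounds.
Put $h(x)=h_m$ in a well of level $m$, and $h(x)=1$ elsewhere.
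Let $\tilde q$ be the heat computed from the weights conditioned on not resting.
The factors $1/h$ telescope, so that
\begin{equation}
\sum_{t\le T}q(\alpha_t)=\sum_{t\le T}\tilde q(\alpha_t)+\ln h(X_T).\label{heat}
\end{equation}
Along a path inside $\Omega$, the sum of $\tilde q$ is at most the change in $s\cdot Y$ plus $\ln2$.
An exit step has $\tilde q\le2\sqrt{m+1}$ if it leads to a well, and $\tilde q\le m^2$ if it leads to $o$.
Every slip has $\tilde q\le0$.
We define the ``cost'' of a run as its regret outside rests, plus $\beta$ times the largest sum of $\tilde q$ over an initial segment, possibly empty.
Every run has mean cost $O(m^2)$, so the bad runs cost $O(1)$ in total by Eq.~(\ref{bad}).
By (c) and (d), a good run at a large level has mean cost at most $v(m)m+O(\sqrt m)$.

Consecutive good runs have increasing levels, and each maximal sequence of them follows a bad run.
The mean number of good runs at any level is therefore finite.
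For large $m$, it is at most $1/(1-m^{-8})$, because each is the last at its level with probability at least $1-m^{-8}$.
Let $m_T$ be the least $m$ with $h_m\ge T$, so that $m_T^2/2\sim\ln T$.
The good runs at levels up to $m_T$ cost at most
\[
\big(V_\beta(P)-\beta+o(1)\big)\ln T.
\]
For $m>m_T$, the mean number of good runs at level $m$ that finish their initial rest by time $T$ is at most $T/h_m\le e^{1-m}$.
These runs cost $O(1)$ in total.

Finally, let $L$ be the level of $X_T$, with $L=0$ at $o$.
If $L>m_T+1$, then the current run is bad, or it follows a completed run at level $L-1$ that is bad or is one of those just counted.
Hence $E(L^2)\le(m_T+1)^2+O(1)$, and the last term of Eq.~(\ref{heat}) has mean at most $(1+o(1))\ln T$.
Level $m$ contains at most $e^{\sqrt m}$ states, so Gibbs' inequality with the weights $e^{-L}/2$ gives $H(X_T)\le E(L)+\ln2=o(\ln T)$.
Adding these contributions, we obtain
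\[
R_T+\beta\Sigma_T\le\big(V_\beta(P)+o(1)\big)\ln T
\]
for every $P\in\Theta$.
Both terms on the left are nonnegative, so the device is consistent.
Together with Eq.~(\ref{main}), this completes the proof of the theorem.

Let us evaluate the result for two coin machines, about which only $P_A\ne P_B$ is known.
Suppose that $P_A>P_B$.
To minimize the entropy production alone, we take $n_A=n_B=\infty$.
The left side of Eq.~(\ref{feas}) is convex in $\lambda P'$ and vanishes at $P$.
Its infimum is therefore approached on the boundary $P'_A=P'_B$, where $x_r=\lambda P'_{Ar}=\lambda P'_{Br}$ are two free positive variables.
For each $r$, put $\sigma_r=\sigma_{Ar}+\sigma_{Br}$.
Then
\begin{align}
&\min_{x}\sum_k\sigma_{kr}\,g(x/P_{kr})\nonumber\\
&\quad=\frac12\Big(\sum_k\frac{\sigma_{kr}}{P_{kr}}\;\sum_k\sigma_{kr}P_{kr}\Big)^{1/2}-\frac{\sigma_r}2\nonumber\\
&\quad\le\sigma_r\frac{(\sqrt{P_{Ar}}-\sqrt{P_{Br}})^2}{4\sqrt{P_{Ar}P_{Br}}},\label{two}
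\end{align}
with equality when $\sigma_{Ar}=\sigma_{Br}$.
It is best to spend everything on one outcome $r$.
By Eq.~(\ref{pair}), every consistent device obeys
\begin{equation}
\liminf_{T\to\infty}\frac{\Sigma_T}{\ln T}\ge F=\min_{r=0,1}\left(\frac{\sqrt{P_{Ar}}+\sqrt{P_{Br}}}{\sqrt{P_{Ar}}-\sqrt{P_{Br}}}\right)^2.\label{floor}
\end{equation}
The constant is sharp, since the approximation by finite $n_k$ gives $V_\beta/\beta\to F$ as $\beta\to\infty$.
The minimum is at $r=1$ when $P_A+P_B\le1$, and at $r=0$ otherwise.
Thus the sum of the reward probabilities decides whether the heat is best spent on rewards or on their absence.
For $(P_A,P_B)=(0.6,0.4)$, we have $F\approx98$, while $c_{\rm LR}\approx2.5$.

Suppose next that the sum $\gamma$ is known, as in Ref.~\cite{kan}, and that a consistent device has $R_T=o(\ln T)$ at $P$.
This includes bounded regret.
Then $n_B=0$ in Eq.~(\ref{pair}), and by the same convexity the critical alternative is $P'_A=\gamma/2$.
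We apply Eq.~(\ref{two}) to the two outcomes of machine $A$, with $x=\lambda$ and the two ratios $P_{Ar}/P'_{Ar}$ in place of the two probabilities.
This gives $\liminf\Sigma_T/\ln T\ge F_0$, where
\begin{equation}
F_0=\left(\frac{\sqrt{P_A}+\sqrt{\omega_0(1-P_A)}}{\sqrt{P_A}-\sqrt{\omega_0(1-P_A)}}\right)^2
\end{equation}
and $\omega_0=\gamma/(2-\gamma)$ is the TOW weight.
Conversely, $V_\beta\le\beta F_0$.
As $\beta\to0$, our device therefore keeps $\Sigma_T\le(F_0+o(1))\ln T$ while its coefficient of regret tends to zero.
Knowledge of $\gamma$ can thus remove the logarithmic growth of the regret, but it cannot remove that of the entropy production.
For $\gamma=1$, we even have $F_0=F$.

Lastly, consider $M$ coin machines with no constraint other than a unique best one.
In Eq.~(\ref{feas}), take $\lambda=1$ and change only machine $k$, letting $P'_k\downarrow P_a$.
Since the limit (\ref{lim2}) is never reached, every feasible point has $n_k\,{\rm kl}(P_k,P_a)>1$.
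By Eq.~(\ref{pair}), a consistent device with $R_T\sim c_{\rm LR}\ln T$ must have
\begin{equation}
\Sigma_T/\ln T\to\infty.
\end{equation}
Nevertheless, $V_\beta\to c_{\rm LR}$ as $\beta\to0$.
To see this, take $n_a=\infty$, $n_k=(1+\epsilon)/{\rm kl}(P_k,P_a)$ for $k\ne a$, and all $\sigma_{kr}=i$.
Suppose that for every integer $i$ some pair $(\lambda,P')$ violates Eq.~(\ref{feas}).
As $i\to\infty$, the terms of machine $a$ force $\lambda\to1$ and $P'_a\to P_a$.
Along a subsequence, a fixed machine $k$ has $P'_k>P'_a$.
By Eq.~(\ref{lim2}), and because $\Psi$ increases as $\rho$ moves away from $1$, the terms of this machine then have lower limit at least $1+\epsilon$.
This is a contradiction, so the point is feasible for some $i$.

In this Letter, we determined the optimal asymptotic trade-off between regret and entropy production for autonomous decision-makers.
The entropy has two origins.
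The part $\sum\sigma_{kr}\ln T$ pays for collecting evidence, and it can be reduced, down to a positive limit, by accepting more regret.
The remaining $\ln T$ is the same for every problem; in our device it pays for holding the decision for a time of order $T$.
The result concerns leading terms, and we have not optimized the lower-order ones.
It does not cover objects driven by an external time-dependent protocol, for which the cost of the driver would have to be added.
Among autonomous objects obeying local detailed balance, no design improves at leading order on a volume-conserving body whose terminals fluctuate under suitably chosen forces.

\end{document}
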